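# Price Watching and the Correction of Pricing Errors in Large Markets

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Can a large market of rational sellers remain wrong about its customers forever? Rothschild [13] showed that a single seller can. A store which learns about demand by trying prices, and which discounts the future, eventually stops experimenting, and with positive probability it stops at an inferior price. He suggested that the sight of other stores' prices would change little, because a store cannot see its rivals' sales.

Later work answered half of this suggestion. Aoyagi [2], and in greater generality Rosenberg, Solan, and Vieille [12], showed that experimenters who see one another's choices come to agree (see also [5]). But they may agree on a mistake. This paper takes up the other half, which is whether the price they reach is the right one.

We study identical stores with a common prior and a finite list of prices. Each sees prices quoted by its neighbors in a network and never sees their sales. As in [13], prices do not affect the flow of customers. We require some irregularity in timing: either customers arrive at random, or a quotation sometimes goes unnoticed. There are three results.

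The main one concerns networks in which each store watches, and is watched by, a bounded number of others. Suppose the prior density of the sale probabilities is bounded above and away from zero. Then, for every discount factor and in every Nash equilibrium, a store which draws directly or indirectly on enough other stores will, with prior probability close to one, charge only the best price from a certain date on. *That date does not depend on the size of the market, the shape of the network, or the equilibrium.* The same holds for a much wider class of priors, including priors under which demand is known to slope downward, if the discount factor exceeds a threshold. The threshold does not depend on the accuracy demanded.

The other two results assume the bounded prior density and short periods. With two prices and a strongly connected network of $n$ stores, the eventual loss vanishes at an explicit rate even when each store watches $n^{o(1)}$ others. On the other hand, if every store watches every other, then for each discount factor there are priors under which the probability of permanent error is bounded away from zero, in every equilibrium and for every $n$. Stores which find the best price when arranged in a ring can miss it when allowed to see more.

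Existing theorems on correct social learning supply, in one way or another, the experiments whose absence troubled Rothschild. Bala and Goyal [3] let agents see their neighbors' outcomes, assume that they draw no inferences from choices, and obtain optimality from diverse priors. Camargo [6] keeps payoffs private and gives a condition on prior beliefs under which a continuum of anonymous, randomly matched players finds the better of two arms. Cunha and Monte [7] rely on diverse tastes.

The closest result for networks is that of Mossel, Sly, and Tamuz [11]. They prove learning in every equilibrium when degrees are bounded and each link has a short return path. Their agents choose between two actions and receive their private evidence at the outset, free of charge. Ours get evidence about a price only by charging it, and all of them may decline to do so.

We borrow from [11] the near independence of distant agents. From Smith and Sørensen [14] and Mossel, Mueller-Frank, Sly, and Tamuz [10] we borrow the principle that a wrong consensus cannot survive arbitrarily strong private evidence. Our main task is to show that equilibrium behavior must produce such evidence about every price.

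Section 2 describes the market and sketches the argument. Section 3 contains the proofs, and Section 4 discusses their limits.

## 2. THE MODEL

There is a finite or countable set of stores. Each chooses among $K\ge2$ prices, numbered from highest to lowest, with profit margins $1\ge q_1>\dots>q_K>0$. A customer who is quoted price $a$ buys with probability $\Pi_a$. The vector $\Pi$ is the same for all stores and is drawn once from a common prior, which has a density $g$ on $[0,1]^K$. Given $\Pi$, customers decide independently. We write
$$v_a=q_a\Pi_a,\qquad v^*=\max_a v_a .$$
With probability one the $v_a$ are distinct, so there is a single best price.

Time runs in periods, and $\nu\ge1$ periods make a *day*. In each period each store independently receives a customer with probability $1/\nu$ and quotes a price. A fixed directed network specifies which stores *watch* which. Each quotation is independently *reported* with probability $\sigma\in(0,1]$. At the end of the period, a report tells the store's watchers who quoted what, and the store knows that it has been reported. Nothing else passes between stores.

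Stores maximize expected profit, discounted by $\delta\in(0,1)$ per day. An *equilibrium* is a Nash equilibrium of this game, in which stores may randomize.¹ Unless we condition on $\Pi$, probabilities are averages over the prior.

The chance that a given store goes a whole day without a report is $(1-\sigma/\nu)^\nu$. We fix $\omega>0$ and assume
$$(1-\sigma/\nu)^\nu\ge\omega. \tag{1}$$
If $\nu\ge2$, this holds with $\omega=1/4$ even when every quotation is reported. If $\nu=1$, each store has one customer per period, as in [13], and any $\sigma\in(0,1)$ is allowed. Only the case $\nu=\sigma=1$ is excluded.

We use two conditions on the prior. The weaker is that
$$\mathbf P(\Pi_a\in J,\ \Pi_b<u\text{ for all }b<a)>0 \tag{2}$$
for every $a$, every $u>0$, and every nondegenerate interval $J\subset(0,1)$. This holds if $g$ is positive on the open cube, as Rothschild assumed. It also holds if $g$ is positive exactly where $\Pi_1<\dots<\Pi_K$, so that stores know that lower prices sell better. The stronger condition is that, for some $G$,
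$$1/G\le g\le G\quad\text{on }[0,1]^K. \tag{3}$$

A *chain* is a sequence of distinct stores, each of which watches the next. The *reach* of a store is the number of stores lying on chains which begin with it.

Here, informally, is why a store of large reach finds the best price. Along some long stretch of a chain, stores come to earn nearly the same profit, and each is satisfied that no price offers more. Suppose that price $a$ in fact offers more. It would be a contradiction if many of these stores held convincing private evidence that $a$ sells well.

Such evidence can arise by accident. Early luck in a small neighborhood persuades a store that $a$ is best. Then comes a *lull*, a long spell in which the store hears nothing from its neighbors. It quotes $a$ throughout, and sales are good. The store will later recognize that the early luck may have been misleading. But that luck involved a bounded number of customers, while the lull can be arbitrarily long. The accident is rare, yet its probability does not depend on the size of the market, so it befalls many stores in a long chain.

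The difficulty is to show that any store ever becomes persuaded of $a$. A store in doubt values its neighbors' information, and may be induced by their strategies to quote prices it knows to be bad.² We therefore argue by induction from the highest price down. If $\Pi_a$ is large, the lower prices are beaten on margin alone. If the market is known never to overlook a superior higher price, its adoption of $a$ rules out the higher prices as well. Thus the market's reliability about one price creates the confidence needed to test the next.

¹ Equilibria of finite markets exist by the usual fixed point argument. Our results cover all Nash equilibria, and hence any refinement.

² The "mad king" equilibrium of [11] shows how a threat to withhold information can work.

## 3. ANALYSIS OF THE MODEL

### A. *Preliminaries*

Fix an equilibrium. Let $\mathcal F_i(t)$ be what store $i$ has observed by the end of period $t$, and put
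$$m_i^a(t)=\mathbf E[v_a\mid\mathcal F_i(t)],\qquad M_i(t)=\max_a m_i^a(t).$$
Each $m_i^a$ is a martingale, and $M_i$ is a submartingale. We write $\mathbf E_\Pi$ and $\mathbf P_\Pi$ when $\Pi$ is held fixed, and $\mathbf E[X;B]$ for $\mathbf E[X1_B]$. Set
$$H=\frac{2}{1-\delta},\qquad \Theta_\eta=[\eta,1-\eta]^K,\qquad \theta(\zeta)=\mathbf P(|v_a-v_b|<\zeta\text{ for some }a\ne b).$$
Since the prior has a density, $\theta(\zeta)\to0$ as $\zeta\to0$, and $\mathbf P(\Pi\notin\Theta_\eta)\to0$ as $\eta\to0$.

The first lemma limits what a store will sacrifice for the sake of the future. Bounds of this kind appear in [8, 12].

**LEMMA 1.** *Let $B$ be the event that store $i$ has a given history $h$ through period $t$ and quotes price $a$ in period $t+1$. If $\mathbf P(B)>0$, then for every price $b$,*
$$\mathbf E[v^*-v_a\mid h]\le H\,\mathbf E[v^*-v_b\mid h]. \tag{4}$$
*Moreover, for integers $L\ge1$ and $u\ge t+L\nu$, we have on $B$*
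$$M_i(t)-m_i^a(t)\le H\{\mathbf E[M_i(u)-M_i(t)\mid B]+\delta^L\}. \tag{5}$$

*Proof.* The posterior given $B$ is the posterior given $h$. Let $c_s=\delta^{s/\nu}/\nu$ for $s\ge1$. Then $1+\sum c_s\le H$ and $\sum_{s>L\nu}c_s\le H\delta^L$. Let $a_s$ be the price the store would quote to a customer in period $t+1+s$. On $B$ the store could instead quote $b$ now and forever, so
$$m_i^a(t)+\sum_s c_s\mathbf E[v_{a_s}\mid B]\ge\Big(1+\sum_s c_s\Big)m_i^b(t).$$
Replacing $v_{a_s}$ by $v^*$ gives (4).

For (5), let $b$ attain $M_i(t)$. Bound $\mathbf E[v_{a_s}\mid B]$ by $\mathbf E[M_i(u)\mid B]$ when $s\le L\nu$ and by $1$ otherwise, and note that $\mathbf E[M_i(u)\mid B]\ge M_i(t)$. ∎

For $\zeta>0$ define a function of $\Pi$ by
$$Z_a=2\cdot1\{v_a<v_b+\zeta\text{ for some }b\ne a\}+(2H/\zeta)(v^*-v_a).$$
If the posterior mean of $Z_a$ is below $1$, then that of $v^*-v_a$ is below $\zeta/(2H)$, while that of $v^*-v_b$ exceeds $\zeta/2$ for each $b\ne a$. By (4), therefore,
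$$\mathbf E[Z_a\mid\mathcal F_i(t)]<1\ \Longrightarrow\ \text{store $i$ can quote only $a$ in period }t+1. \tag{6}$$

Call a market *$d$-sparse* if no store watches, or is watched by, more than $d$ others. In such a market early experience is local.

**LEMMA 2.** *In a $d$-sparse market, let $h_j$ be the history of store $j$ through day $T$.*

(i) *If $0\le\phi\le1$, $\Pi\in\Theta_\eta$, and $\Pi'\in[0,1]^K$, then for every integer $N\ge1$,*
$$\mathbf E_\Pi\phi(h_j)\ge\eta^N\big(\mathbf E_{\Pi'}\phi(h_j)-e^{(d+1)T}/N\big).$$

(ii) *If $\bar Y$ is the average of functions $Y_j(h_j)\in[0,\Lambda]$ over $s$ distinct stores, then $\mathbf E_\Pi|\bar Y-\mathbf E_\Pi\bar Y|\le\Lambda\epsilon_s$ for all $\Pi$. Here $\epsilon_s\to0$, and the sequence depends only on $d$ and $T$.*

*Proof.* A *line* of length $\lambda$ for $j=j_0$ is a sequence of customers arriving at stores $j_1,\dots,j_\lambda$ in periods $T\nu\ge t_1>\dots>t_\lambda$, where each $j_m$ equals, or is watched by, $j_{m-1}$. The expected number of such lines is at most
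$$(d+1)^\lambda\binom{T\nu}{\lambda}\nu^{-\lambda}\le\frac{((d+1)T)^\lambda}{\lambda!}.$$
Call a customer on some line a *source*. Once arrivals, the incidence of reports, and the stores' randomizing devices are fixed, the purchase decisions of the sources determine the prices quoted to them, and determine $h_j$.

The probability of more than $N$ sources is at most $e^{(d+1)T}/N$, whatever $\Pi$ may be. With at most $N$ sources, each pattern of decisions has probability at least $\eta^N$ under $\Pi$ and at most $1$ under $\Pi'$. This proves (i).

For (ii), let $Y_j'$ be the value of $Y_j$ when strategies are unchanged but all customers at stores more than $\lambda$ steps from $j$ are erased. Then $Y_j'=Y_j$ unless $j$ has a line of length $\lambda+1$. Given $\Pi$, each $Y_j'$ is correlated with at most $(d+1)^{2\lambda}$ of these variables, itself included. Hence
$$\mathbf E_\Pi|\bar Y-\mathbf E_\Pi\bar Y|\le\Lambda\left[\frac{(d+1)^\lambda}{\sqrt s}+\frac{2((d+1)T)^{\lambda+1}}{(\lambda+1)!}\right].$$
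Let $\epsilon_s$ be the infimum of the bracket over $\lambda$. ∎

### B. *Agreement Among Neighbors*

We need a form of agreement which is reached by a bounded date and which does not require observation to be mutual. The constants in this subsection depend on the model only through $K$, $\delta$, and $\sigma$.

**LEMMA 3.** *Given $\epsilon>0$, $s$, and $T_0$, there is a $T$ with the following property. For any $s$ stores there is a nonrandom day between $T_0$ and $T$ at the end of which each of these stores $j$ has a random price $A_j$, known to $j$ and to its watchers, with $\mathbf E|v_{A_j}-M_j|\le\epsilon$.*

*Proof.* Divide the time after day $T_0$ into blocks of $2L$ days. For a block running from the end of period $t_0$ to the end of period $u$, let
$$X_j=\max_a\max_{t_0\le t\le u}|m_j^a(t)-m_j^a(t_0)|.$$
By Doob's inequality and the orthogonality of martingale increments, the sum of $\mathbf EX_j^2$ over all blocks is at most $K$. So for any $\xi>0$, one of the first $\lceil Ks/\xi^2\rceil$ blocks has $\mathbf EX_j^2\le\xi^2$ for all $s$ stores. Use this block, and let $A_j$ be the price most often reported from $j$ in its first half, with ties broken by index.

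Except with probability $4/(\sigma L)$ there are at least $\sigma L/2$ such reports. In that case $A_j$ has been quoted at least $k=\lceil\sigma L/(2K)\rceil$ times. On the event that $j$ has quoted $a$ at least $k$ times by period $u$, its average profit from the first $k$ of these quotations estimates $v_a$, with squared error whose integral over the event is at most $1/(4k)$. The posterior mean does no worse. Thus
$$\mathbf E|v_{A_j}-m_j^{A_j}(u)|\le 4/(\sigma L)+\sqrt{K/(4k)}.$$

Next sum (5) over the quotations in the first half of the block. Their number has mean $L$ and second moment at most $(L+1)^2$, and $M_j(u)-M_j(t)\le2X_j$. So the expected sum of the shortfalls on the left of (5) is at most $H\{2(L+1)\xi+L\delta^L\}$. If there was any report, $A_j$ is among the prices quoted, and its shortfall changes by at most $4X_j$ within the block. Therefore
$$\mathbf E[M_j(u)-m_j^{A_j}(u)]\le4/(\sigma L)+4\xi+H\{2(L+1)\xi+L\delta^L\}.$$
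Choose $L$ large and then $\xi$ small. ∎

An *agreement of order $\ell$* consists of a chain of $\ell$ stores, a nonrandom day $T'\ge\ell$, and a random price $A$ known to the first store at the end of that day, such that at that time
$$\mathbf E|v_A-M_j|\le1/\ell\quad\text{for every $j$ in the chain.} \tag{7}$$

**LEMMA 4.** *For each $\ell$ there are $n(\ell)$ and $T(\ell)$ such that every chain of $n(\ell)$ stores contains an agreement of order $\ell$ dated no later than $T(\ell)$. At that date the first store of the whole chain has $\mathbf EM\ge\mathbf Ev_A-1/\ell$.*

*Proof.* Number the chain $1,\dots,n$, where $n=\ell Q$ and $Q$ is a large integer. Apply Lemma 3 with $s=n$, $T_0=\ell$, and $\epsilon=n^{-2}$. Since $j$ knows $A_{j+1}$, we have $\mathbf E[v_{A_{j+1}}\mid\mathcal F_j]\le M_j$. This is the familiar imitation principle [1, 12]. For every $W\in[0,1]$ known to $j$ it gives
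$$\mathbf E[W(M_{j+1}-M_j)]\le\epsilon. \tag{8}$$
Taking $W=1-M_j$ and rearranging, we obtain
$$\mathbf E(M_{j+1}-M_j)^2\le2\epsilon+\mathbf E(1-M_{j+1})^2-\mathbf E(1-M_j)^2. \tag{9}$$
The left sides therefore sum to at most $3$.

Cut the chain into $Q$ pieces of $\ell$ stores. Within one piece the sum is at most $3/Q$. Let $i$ be its first store and put $A=A_i$. For $j$ in this piece,
$$\mathbf E|v_A-M_j|\le\epsilon+\sqrt{3\ell/Q},$$
which is at most $1/\ell$ for large $Q$. Finally, (8) with $W=1$ gives $\mathbf EM_1\ge\mathbf Ev_A-n\epsilon\ge\mathbf Ev_A-1/\ell$. ∎

The limiting form of this result is essentially that of [2, 12]. We include it for use in Theorem II. A market is *strongly connected* if a chain leads from each store to each other store.

**LEMMA 5.** *In a finite, strongly connected market there is a random price $A$ such that, almost surely, every store eventually quotes only $A$, and $M_i(\infty)=v_A$ for all $i$.*

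*Proof.* Let $L,u\to\infty$ in (5). The conditioning on the right is on a $\sigma$-field between $\mathcal F_i(t)$ and $\mathcal F_i(t+1)$. By martingale convergence the right side therefore tends to zero almost surely as $t\to\infty$.

A price $a$ which $i$ quotes infinitely often thus has $m_i^a(\infty)=M_i(\infty)$. By the strong law it also has $m_i^a(\infty)=v_a$. There is consequently just one such price, $A_i$, and the watchers of $i$ learn it. Now (9) holds in the limit with $\epsilon=0$. Summing it around a closed walk through all the stores shows that the $v_{A_i}$, and hence the $A_i$, coincide. ∎

### C. *The Main Result*

**THEOREM I.** *Fix the margins, the prior, $\delta$, $\sigma$, $\omega$, and $d$. Suppose that either*

(a) *the prior satisfies* (3), *or*

(b) *the prior satisfies* (2) *and $\delta\ge\delta_0$, where $\delta_0<1$ depends only on the prior and the margins.*

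*Then for every $\epsilon>0$ there are $n_0$ and $T$ such that, in every equilibrium of every $d$-sparse market satisfying* (1), *each store of reach at least $n_0$ quotes only the best price after day $T$ with probability at least $1-\epsilon$.*

In particular, under these hypotheses a store of infinite reach settles on the best price with probability one.

*Proof.* For an event $\Gamma$ described in terms of $(\Pi,A)$, define
$$\mathbf P^*(\Gamma)=\lim_{\ell\to\infty}\sup\mathbf P(\Gamma),\qquad \mathbf P_*(\Gamma)=\lim_{\ell\to\infty}\inf\mathbf P(\Gamma).$$
The supremum and infimum run over all agreements of order $\ell$, in all equilibria of all markets allowed by the theorem. The limits exist because an agreement can be shortened to one of any lower order. Clearly $\mathbf P^*$ is finitely subadditive. Also, if an event $W$ depends on $\Pi$ alone and $W\subset\Gamma\cup\Gamma'$, then
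$$\mathbf P(W)\le\mathbf P_*(\Gamma)+\mathbf P^*(\Gamma'). \tag{10}$$

Say that price $a$ is *found* if $\mathbf P^*(v_a>v_A)=0$. Say that it is *held at level* $\pi\in(0,1)$ if $\mathbf P_*(A=a,\ \Pi_a>\pi)>0$. Put $q_{K+1}=0$ and $\rho_a=q_{a+1}/q_a$. When $\Pi_a>\rho_a$, price $a$ beats every lower price.

We shall show that every price is found. The first step is the only one which distinguishes (a) from (b).

**LEMMA 6.** *Each price $a$ is held at some level above $\rho_a$.*

*Proof.* Put $\pi=(1+\rho_a)/2$. Let $M$ refer to the first store of an agreement of order $\ell$, at the date of the agreement.

*Case* (a). For small $u>0$ let $W=\{\Pi_a>\pi,\ \Pi_b\le u\text{ for all }b\ne a\}$. Then $\mathbf P(W)\ge(1-\pi)u^{K-1}/G$. On $W$, either $A=a$ or $v_A\le u$.

When $M\le2u$, the store assigns probability at least $1/2$ to the event $\sum_bv_b\le4Ku$. Together with (7), this gives
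$$\mathbf P^*(v_A\le u)\le2\,\mathbf P\Big(\sum_bv_b\le4Ku\Big)\le2G(4Ku/q_K)^K.$$
For small $u$ this is less than $\mathbf P(W)$, and (10) applies.

*Case* (b). Let $\gamma=(q_a\pi-q_{a+1})/2$ and $W=\{\Pi_a>\pi,\ \Pi_b<\gamma\text{ for all }b<a\}$. By (2), $\mathbf P(W)>0$. On $W$, either $A=a$ or $v^*-v_A\ge\gamma$.

Express payoffs as discounted averages per customer. A store could try each price $k$ times and then keep the one with the best average profit. These trials are over by day $2Kk$ except with probability $2/(Kk)$. The store would therefore earn at least $\mathbf Ev^*-\epsilon'$, where
$$\epsilon'=\sqrt{K/k}+2/(Kk)+1-\delta^{2Kk}.$$
Its equilibrium payoff is at most $\mathbf EM+\delta^\ell$, because $\mathbf EM_i(t)$ is nondecreasing in $t$. By (7), it follows that $\mathbf P^*(v^*-v_A\ge\gamma)\le\epsilon'/\gamma$. Choose $k$, and then $\delta_0$, so that $\epsilon'<\gamma\mathbf P(W)$ for every $a$ and all $\delta\ge\delta_0$. Again (10) applies. ∎

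The next lemma produces the private evidence. Write $f_\pi(z)=z^\pi(1-z)^{1-\pi}$. This function is strictly increasing up to $z=\pi$ and strictly decreasing thereafter.

**LEMMA 7.** *Suppose that prices $1,\dots,a-1$ are found and that $a$ is held at a level $\pi>\rho_a$. Let $0<x<\pi$, and let $J\subset(x,1)$ be a compact interval on which $f_\pi>f_\pi(x)$. Then for each $\eta\in(0,1/2)$ there are $n_1$, $T_1$, and $\Lambda$ with the following property. Every chain of $n_1$ stores contains a store for which some function $Y\in[0,\Lambda]$ of its history through day $T_1$ satisfies*
$$\mathbf E_\Pi Y\ge1\ \text{ if }\Pi\in\Theta_\eta\text{ and }\Pi_a\in J,\qquad \mathbf E_\Pi Y\le\eta\ \text{ if }\Pi_a\le x. \tag{11}$$

*Proof.* We first find a store which is sometimes confident of $a$. Choose $c>0$ with $\mathbf P_*(A=a,\Pi_a>\pi)>3c$. Choose $\zeta>0$ so that $\mathbf P(\pi<\Pi_a\le\pi+3\zeta)<c$ and $\theta(\zeta)<c/20$. For the first store $i$ of an agreement of order $\ell$, consider the event
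$$C=\{A=a,\ M_i\ge q_a(\pi+2\zeta)\},$$
which is known to $i$ at the date of the agreement.

Let $\ell\to\infty$. Uniformly over agreements, (7) gives $\mathbf P(C)\ge2c-o(1)$ and $\mathbf P(C,\Pi_a<\pi+\zeta)=o(1)$. No lower price beats $a$ when $\Pi_a\ge\pi$, and the higher prices are found. Hence $\mathbf P(C,v_a<v^*)=o(1)$, and so $\mathbf E[Z_a;C]\le2\theta(\zeta)+o(1)$. We may therefore fix $\ell$ so that every agreement of that order satisfies
$$\mathbf P(C)\ge c,\qquad \mathbf E[Z_a;C]\le\mathbf P(C)/8,\qquad \mathbf P(C,\Pi_a<\pi+\zeta)\le\mathbf P(C)/8. \tag{12}$$
By Lemma 4, every chain of $n_1=n(\ell)$ stores contains such an agreement, dated $T'\le T(\ell)$. Let $i$ be its first store and $h$ the history of $i$ through day $T'$.

Now we introduce the lull. Take an integer $k\ge\zeta^{-2}$. Let $D$ be the event that, on each of the $k$ days after $T'$, store $i$ has exactly one customer and receives no report. By (1), $\mathbf P(D)\ge(\omega^d/e)^k$.

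The event $D$ is independent of $(\Pi,h)$. Moreover, its probability given $\mathcal F_i(t)$ and $\Pi$ does not depend on $\Pi$. Conditioning on $D$ thus leaves the store's posteriors unchanged, and $\mathbf E[Z_a\mid\mathcal F_i(t)]$ remains a martingale under $\mathbf P(\cdot\mid D)$.

By the maximal inequality and (12), the conditional probability that $C$ occurs and this martingale is at least $1$ at some $t\ge T'\nu$ is at most $\mathbf P(C)/8$. On the rest of $C$, (6) obliges the store to quote $a$ throughout the lull. If $\Pi_a\ge\pi+\zeta$, the chance that fewer than $\pi k$ of $k$ customers would buy at that price is at most $1/(4k\zeta^2)\le1/4$.

Let $S_r$ be the event that $D$ occurs, all $k$ customers are quoted $a$, and exactly $r$ of them buy. We have shown that
$$\sum_{r\ge\pi k}\mathbf P(S_r\mid D)\ge\mathbf P(C)\big(1-\tfrac18-\tfrac18-\tfrac14\big)\ge c/2. \tag{13}$$

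It remains to compare the probabilities of $S_r$ under different values of $\Pi$. During the lull the store learns nothing from others, so
$$\mathbf P_\Pi(S_r)=\mathbf P(D)\,\mathbf E_\Pi[\phi_r(h)]\,\beta_r(\Pi_a),\qquad \beta_r(z)=\binom kr z^r(1-z)^{k-r}. \tag{14}$$
Here $\phi_r(h)\in[0,1]$ is the probability that the strategy selects $a$ all $k$ times, averaged over the arrival times, the incidence of the store's own reports, and the orderings of $r$ sales. The function $\phi_r$ does not involve $\Pi$.

Since $\sum_r\beta_r=1$, (13) and (14) yield an $r\ge\pi k$ and a $\Pi'$ with $\mathbf E_{\Pi'}\phi_r(h)\ge c/2$. Apply Lemma 2(i) with $N=\lceil4e^{(d+1)T(\ell)}/c\rceil$. This gives
$$\mathbf E_\Pi\phi_r(h)\ge c':=\eta^Nc/4\qquad\text{for all }\Pi\in\Theta_\eta.$$
The essential point is that $c'$ does not depend on $k$.

Set
$$Y=\frac{1_{S_r}}{c'\,\mathbf P(D)\min_J\beta_r}.$$
The first half of (11) follows from (14). Since $r\ge\pi k$, the function $\beta_r$ increases on $[0,x]$, and $\beta_r(z)/\beta_r(x)\ge(f_\pi(z)/f_\pi(x))^k$ for $z\in J$. For $\Pi_a\le x$, therefore,
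$$\mathbf E_\Pi Y\le\frac1{c'}\left(\frac{f_\pi(x)}{\min_Jf_\pi}\right)^k.$$
Fix $k$ large enough that this is at most $\eta$, and put $T_1=T(\ell)+k$. Finally, $\min_J\beta_r\ge\min_{z\in J}(z(1-z))^k$, so $Y$ has a bound $\Lambda$ which is the same for every chain and every equilibrium. ∎

**LEMMA 8.** *Under the hypotheses of Lemma 7, $\mathbf P^*(\Pi_a\in J,\ v_A\le q_ax)=0$.*

*Proof.* Choose $x'>x$ so close to $x$ that the hypotheses still hold with $x'$. Put $m=q_ax'$ and $\gamma=q_a\min(x'-x,\ \min J-x')>0$. Fix $\eta$ and apply Lemma 7 with $x'$.

An agreement of large order $\ell\ge T_1$ contains $s=\lfloor\ell/n_1\rfloor$ distinct stores $j$ having variables $Y_j$ as in that lemma. Each knows its $Y_j$ at the date of the agreement. Since $\mathbf E[v_a\mid\mathcal F_j]\le M_j$,
$$\mathbf E[Y_j(v_a-m);\ M_j\le m]\le0. \tag{15}$$
By (11), the negative part of the integrand has expectation at most $\eta$.

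Let $R=\{\Pi\in\Theta_\eta,\ \Pi_a\in J,\ v_A\le q_ax\}$. On $R$ we have $v_a-m\ge\gamma$, and (7) gives $\mathbf P(R,M_j>m)\le1/(\gamma\ell)$. Thus (15) implies
$$\gamma\,\mathbf E[Y_j;R]\le\eta+\Lambda/\ell.$$
Average over $j$. On $R$ we have $\mathbf E_\Pi\bar Y\ge1$, so Lemma 2(ii) gives $\mathbf E[\bar Y;R]\ge\mathbf P(R)-\Lambda\epsilon_s$. Letting $\ell\to\infty$, we obtain $\mathbf P^*(R)\le\eta/\gamma$.

The quantity in the lemma is therefore at most $\eta/\gamma+\mathbf P(\Pi\notin\Theta_\eta)$. Let $\eta\to0$. ∎

The interval $J$ may extend somewhat above $\pi$. This allows the level at which a price is held to be raised.

**LEMMA 9.** *If prices $1,\dots,a-1$ are found, so is $a$.*

*Proof.* Let $\pi^*$ be the supremum of the levels at which $a$ is held. Then $a$ is held at every level below $\pi^*$, and $\pi^*>\rho_a$ by Lemma 6.

Suppose $\pi^*<1$, and fix $x\in(\rho_a,\pi^*)$. Since $f_{\pi^*}(\pi^*)>f_{\pi^*}(x)$, continuity provides a $\pi\in(x,\pi^*)$ and a nondegenerate compact interval $J\subset(\pi^*,1)$ on which $f_\pi>f_\pi(x)$. The event
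$$W=\{\Pi_a\in J,\ v_b\le q_ax\text{ for all }b<a\}$$
has positive probability by (2), which is implied by (3). Since $x>\rho_a$, on $W$ every price other than $a$ earns at most $q_ax$. Lemma 8 and (10) now give $\mathbf P_*(A=a,\Pi_a\in J)>0$. This contradicts the definition of $\pi^*$. Hence $\pi^*=1$.

Given any $x>0$ and any compact interval $J\subset(x,1)$, we may thus apply Lemma 8 with a level $\pi$ exceeding both $\rho_a$ and $\max J$. Finitely many of the resulting events cover $\{v_a\ge v_A+\eta,\ \Pi_a\le1-\eta\}$: let $x$ run through the positive multiples of $\eta/2$ and take $J=[x+\eta/2,1-\eta]$ whenever this is nonempty. Therefore
$$\mathbf P^*(v_a>v_A)\le\theta(\eta)+\mathbf P(\Pi_a>1-\eta),$$
which tends to zero with $\eta$. ∎

We can now finish the proof of the theorem. By induction every price is found. Hence $\mathbf E[v^*-v_A]\to0$ uniformly over agreements as their order grows.

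A store $i$ of reach at least $n_0=(d+1)^{n(\ell)}$ begins a chain of $n(\ell)$ stores. By Lemma 4 there is a day, no later than $T(\ell)$, at the end of which $\mathbf E[v^*-M_i]\le\xi_\ell$. Here $\xi_\ell\to0$, and $\xi_\ell$ does not depend on the market, the equilibrium, or the store. Let $B$ be the random price which attains $M_i$ at that time. Then $\mathbf E[v^*-v_B]\le\xi_\ell$, so
$$\mathbf EZ_B\le2\theta(\zeta)+(2+2H)\xi_\ell/\zeta.$$
By (6) and the maximal inequality, the store quotes only $B$ thereafter, except with probability $\mathbf EZ_B$. The probability that $B$ is not the best price is also at most $\mathbf EZ_B$. Choose $\zeta$, and then $\ell$, so that $\mathbf EZ_B\le\epsilon/2$, and put $T=T(\ell)$. ∎

### D. *Markets in Which Stores Watch Many Rivals*

We turn to finite markets of $n$ stores with short periods, $\nu\ge n$. The whole market then receives on average at most one customer per period.

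With two prices no induction is needed, since a store which despairs of one price is confident of the other. The lull can come at the very beginning, and much denser networks can be allowed.

**THEOREM II.** *Let $K=2$ and let* (3) *hold. Suppose the market is strongly connected, $\nu\ge n$, and there are $s\ge16$ stores each of which watches at most $d$ others. Then in every equilibrium the common limiting price $A$ satisfies*
$$\mathbf E[v^*-v_A]\le C\left(\frac{\log(d\log s)}{\log s}\right)^2,$$
*where $C$ depends only on $G$, $\delta$, and the margins.*

The number of a store's watchers is not restricted. The market may, for instance, contain price leaders whom everybody watches.

*Proof.* Call the prices $a$ and $b$, in either order. Consider a store which has received no report, has had $l$ refusals and no sale at $a$, and has had no refusal at $b$. Its posterior density is within a factor $G^2$ of the one obtained from the uniform prior. Its posterior mean of $v_a$ is thus at most $G^2/(l+2)$, and that of $v_b$ is at least $q_b/(2G^2)$. By (4) it can quote $a$ only if the latter mean is at most $H+1$ times the former. So it quotes $b$ once $l\ge l_0$, where $l_0\ge1$ depends only on $G$, $\delta$, and the margins.

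Let $k$ be the largest positive integer with $(dk)^{8k}\le s$, or $0$ if there is none. Then $k+1>\log s/(8\log(d\log s))$. It suffices to bound the loss by a constant times $k^{-2}$ when $k\ge2l_0$. Put $\eta=k^{-2}$ and $\tau=\lceil\nu/(dk^2)\rceil$. Since $\nu\ge s$, we have $k\le\tau\le2\nu/(dk^2)$.

For each of the $s$ stores, let $S_j^0$ be the following event. The store has exactly $k$ customers in the first $\tau$ periods and, were it to receive no report, it would be refused whenever it quoted $a$ and would sell whenever it quoted $b$. These events are independent given $\Pi$. Let $S_j$ be the event that $S_j^0$ occurs and the store does receive no report in these periods. Store $j$ knows whether $S_j$ occurs. Let $N^0$ and $N$ count the events of each kind.

The chance of exactly $k$ customers is $p\ge(\tau/(k\nu))^k/4\ge(dk^3)^{-k}/4$. Hence
$$\mu(\Pi):=\mathbf E_\Pi N^0=sp\sum_{l=0}^{l_0}w_l(1-\Pi_a)^l\,\Pi_b^{k-l},$$
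where the $w_l$ are nonnegative, sum to one, and do not depend on $\Pi$. On $\Theta_\eta$ we have $\mu\ge s(dk^5)^{-k}/4\ge k^2$.

The receipt of a report is independent of $S_j^0$ and has probability at most $d\tau/\nu\le2/k^2$. Apply Chebyshev's inequality to $N^0$ and Markov's to $N^0-N$, each with deviation $\mu/4$. This gives
$$\mathbf P_\Pi(N<\mu/2)\le24/k^2\qquad\text{for }\Pi\in\Theta_\eta. \tag{16}$$

Let $z=v_a/q_b$. When $z<1$, let $\mu^\circ$ be the value of $\mu$ with $\Pi_b$ replaced by $z$. It depends on $\Pi_a$ alone. Let $W=1/\mu^\circ$ on the event $\{A=a,\ z<1,\ \eta\le\Pi_a\le1-\eta\}$, and $W=0$ elsewhere. By Lemma 5, every store knows the bounded variable $W$ in the limit, and $\mathbf E[W(v_b-v_a);S_j]\le0$. Summing over $j$,
$$\mathbf E[WN(v_b-v_a)^+]\le\mathbf E[WN(v_a-v_b)^+]. \tag{17}$$

If $\Pi_b\le z$, then $\mu/\mu^\circ\le(\Pi_b/z)^{k/2}$. Dropping the restriction $A=a$, we bound the right side of (17) by
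$$G\sup_{0<z<1}\int_0^z(z-y)(y/z)^{k/2}\,dy\le4G/k^2.$$
If $\Pi_b\ge z$, then $\mu\ge\mu^\circ$. The left side of (17) is therefore at least
$$\tfrac12\,\mathbf E[(v_b-v_a)^+;\ A=a,\ \Pi\in\Theta_\eta,\ N\ge\mu/2].$$
With (16) and $\mathbf P(\Pi\notin\Theta_\eta)\le4G/k^2$, we obtain
$$\mathbf E[(v_b-v_a)^+;A=a]\le(12G+24)/k^2.$$
Add the same bound with the prices interchanged. ∎

Some restriction on the network is indispensable. The next theorem covers the market in which everybody watches everybody ($\alpha=1$), and any market which can be divided into $\alpha$ such groups.³

**THEOREM III.** *Let* (3) *hold and let $\nu\ge n$. Suppose that among any $\alpha+1$ stores there are two which watch each other. For a price $a\ne1$ put $\Delta=v_a-\max_{b\ne a}v_b$, and suppose that*
$$\kappa:=\mathbf E\Delta^+-(2\alpha H/\sigma)\,\mathbf E\Delta^->0.$$
*Then in every equilibrium, with probability at least $\kappa(1-q_2/q_1)/G^2$, price $1$ is best and yet no store ever quotes any price but $a$.*

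Neither the condition nor the bound involves $n$. For any $\delta$, $\sigma$, and $\alpha$ there are priors which meet the condition. Take the uniform distribution on a small box where $a$ is strictly best, and mix in a sufficiently small multiple of the uniform distribution on the cube.

*Proof.* Call a store a *pioneer* if its first quotation of a price other than $a$ is made before it has received any report of such a price. Let $N$ be the number of pioneers.

The event that a given store is a pioneer is a disjoint union of events of the kind considered in Lemma 1. Also $v^*-v_a=\Delta^-$, and $v^*-v_b\ge\Delta^+$ for $b\ne a$. Summing (4) over these events and over stores gives
$$\mathbf E[N\Delta^+]\le H\,\mathbf E[N\Delta^-]. \tag{18}$$

Two stores whose pioneering quotations are reported in different periods cannot watch each other. Such reports therefore occur in at most $\alpha$ periods. Given $\Pi$ and the whole past, their number in a single period is a sum of independent indicators with total mean $m\le n/\nu\le1$. It is positive with probability at least $1-e^{-m}\ge m/2$. The expected number of reported pioneers is thus at most $2\alpha$, and so $\mathbf E_\Pi N\le2\alpha/\sigma$. By (18),
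$$\mathbf P(N=0)\ge\mathbf E[\Delta^+;N=0]\ge\mathbf E\Delta^+-\mathbf E[N\Delta^+]\ge\kappa.$$

Now $N=0$ exactly when no price but $a$ is ever quoted. Hence $\mathbf P_\Pi(N=0)$ is a function $Q(\Pi_a)$ of $\Pi_a$ alone, and $\int_0^1Q\ge\kappa/G$ by (3). Price $1$ is best whenever $\Pi_1>q_2/q_1$. Using (3) once more,
$$\mathbf P(N=0,\ \Pi_1>q_2/q_1)\ge\kappa(1-q_2/q_1)/G^2.\qquad∎$$

³ That dense communication can cut experimentation short was observed by Zollman [15] in simulations and by Board and Meyer-ter-Vehn [4] in equilibrium. In both, agents see their neighbors' results. The parameter $\alpha$ plays a related role in the work of Mannor and Shamir [9] on bandits with side observations.

## 4. CONCLUSION

Under the conditions of Theorem I, a large market does away with both consequences of ignorance described in [13]. Its stores cease to differ, and the price they share is, with high probability, the one they would have chosen with full knowledge of demand. No store has to disclose its sales, and none has to be more optimistic or more patient than the rest. It is enough that stores occasionally go without news and that each can be misled by a few neighbors.

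Theorem III shows why local observation matters. When everybody watches everybody, a store which tries a new price knows that it is among the first. The expected number of pioneers then stays bounded however many stores there are. In a sparse market, distant neighborhoods make their mistakes separately, and each mistake is an experiment from which the rest can profit.

Several questions remain open. The constants $n_0$ and $T$ come from rare accidents, and the values our proof yields are enormous. We have shown that the time needed for a given accuracy does not grow with the market, but price diversity may well last a long while. We do not know whether Theorem I holds when $\nu=\sigma=1$, since then there are no lulls. Nor do we know where, between the networks of Theorems II and III, learning ceases to be guaranteed. Our stores also neither compete for customers nor choose from a continuum of prices.

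The patience required in case (b) of Theorem I cannot simply be dropped. Let $K=2$, and let the prior be uniform on $\Pi_1<\Pi_2$. The ratio $\Pi_1/\Pi_2$ is then uniform and independent of $\Pi_2$, so experience at the low price says nothing about it. If $q_2^2>H(q_1-q_2)^2$, induction on the period using (4) shows that no store in any network ever quotes the high price, although that price is best with probability $1-q_2/q_1$. Lemmas 7–9 show that, for priors satisfying (2), this kind of neglect is the only obstacle. If each price $a$ is held at some level above $\rho_a$, with however small a probability, the error of a sparse market vanishes as the reach of its stores grows.
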